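# Decay of the delta peaks in the spectral density of large random trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting spectral density of the uniform random labeled tree has a delta peak at every eigenvalue of a finite tree. Golinelli's simulations suggested that the height of a peak decreases exponentially with the size of the tree producing it. We prove this law for almost every tree. With probability tending to one, each eigenvalue of a random tree on $n$ nodes whose eigenvector vanishes nowhere carries a peak of height $e^{-\Theta(n)}$ and occurs in no tree with fewer than $cn$ nodes. Every other eigenspace is spanned by vectors with $O(\log^3 n)$ nonzero coordinates. We also bound all peaks, typical or not. Those at algebraic numbers of degree at least $D$ have total height $\exp(-D^{1+o(1)})$. Those that need at least $D$ nodes have total height at most $\exp(-cD^{1/3})$. Whether $1/3$ can be replaced by $1$ remains open.

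## 1 Introduction

Interference alone can trap a particle hopping on a disordered graph. The adjacency matrix then has eigenvectors with finite support, which produce delta peaks in the spectral density [Kirkpatrick and Eggarter, 1972]. Golinelli [2003] measured these peaks for the uniform labeled tree $\mathbf T_n$ on $n$ nodes. We use his vocabulary.

- The *height* $h(\lambda)$ is the limit in probability of the multiplicity of $\lambda$ in $\mathbf T_n$, divided by $n$.
- The *order* $d(\lambda)$ is the size of the smallest tree with eigenvalue $\lambda$. It is at least the algebraic degree $\deg\lambda$.
- A tree is *$\lambda$-pure*, and $\lambda$ is a *pure eigenvalue* of it, if some $\lambda$-eigenvector has no zero coordinate. The largest eigenvalue is always pure.

From his data he concluded that heights decay exponentially with the size of the corresponding tree, and that the eigenvectors behind the peaks are localized on very few nodes.

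The qualitative picture is now established. The heights exist [Bhamidi, Evans and Sen, 2012], and they are positive exactly at the totally real algebraic integers [Salez, 2015]. The value $h(0)$ is explicit [Bauer and Golinelli, 2000]. For decay, the best general bound we know is $h(\lambda)\le 1/d(\lambda)$, from the decomposition theorem of Salez [2020]. The difficulty is that the model is critical. Large subtrees are only polynomially rare, and infinitely many of them feed each nonzero peak. Any faster decay must come from the improbability of hitting a prescribed eigenvalue, uniformly in that eigenvalue.

Below, $c,C,\alpha$ are positive absolute constants, and w.h.p. means with probability tending to one.

**Theorem 1 (almost every tree).** *W.h.p., every pure eigenvalue $\lambda$ of $\mathbf T_n$ satisfies*
$$e^{-Cn}\le h(\lambda)\le e^{-cn},\qquad cn\le d(\lambda)\le n .$$
*More generally, the probability that $\mathbf T_n$ has a pure eigenvalue in a given set $\Lambda$ tends to zero, uniformly over sets with $|\Lambda|\le e^{cn}$.*

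**Theorem 2 (all peaks).** *For all large $D$,*
$$e^{-CD}\le\sum_{\deg\lambda\ge D}h(\lambda)\le e^{-D/(\log D)^{\alpha}},\qquad e^{-CD}\le\sum_{d(\lambda)\ge D}h(\lambda)\le e^{-cD^{1/3}} .$$

**Theorem 3 (strict localization).** *W.h.p., every eigenvalue $\lambda$ of $\mathbf T_n$ is of one of two kinds.*

1. *It is pure, and therefore simple.*
2. *Its eigenspace is spanned by vectors that are each supported in a ball of radius $C\log n$, on at most $C\log^3n$ nodes. In this case $d(\lambda)\le C\log^3 n$ and $\deg\lambda\le(\log n)(\log\log n)^C$.*

*The proportion of pure eigenvalues tends in probability to $1-\sum_\lambda h(\lambda)$.*

Golinelli's numerical estimate of this last constant is $0.808$.

These results also limit cospectrality. Almost every tree has a cospectral partner [Schwenk, 1973]; see [Van de Berg and Van Werde, 2026] for sparse graphs. Yet by Proposition 4 below, no spectrum has probability above $e^{-n/(\log n)^\alpha}$. By Theorem 1, w.h.p. at most a fraction $e^{-cn}$ of the labeled trees share even the largest eigenvalue of $\mathbf T_n$.

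Several ideas are borrowed:

- Random Möbius maps along a path are a standard tool; see [Bordiga, Cipolloni and Salvi, 2026] for a recent use on Galton–Watson trees.
- Choosing an absolute value to make a ping-pong estimate uniform follows [Breuillard, 2008].
- The dependence of a localized eigenvalue on successive "digits" of the disorder goes back to Halperin; see [Simon and Taylor, 1985].
- Low-degree factors are excluded by counting, as in [O'Rourke and Wood, 2019].
- The average over $\Lambda$ is in the spirit of the larger sieve [Gallagher, 1971].
- For the structure of tree eigenvectors, see [Sander and Sander, 2009] and [Salez, 2020].

Sect. 2 fixes notation. Theorem 2 is proved in Sects. 3 and 4, Theorem 1 in Sect. 5 and Theorem 3 in Sect. 6. Two estimates are postponed to the appendices.

## 2 Definitions and generalities

Let $T$ be a tree with root $o$ and adjacency matrix $A_T$. Write $T_v$ for the subtree formed by $v$ and its descendants. The function
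$$g_T(x)=[(x-A_T)^{-1}]_{oo}$$
is rational, with rational coefficients, and vanishes at infinity. Its poles are simple with positive residues. They are the eigenvalues having an eigenvector that is nonzero at $o$. Schur's formula gives
$$g_{T_v}(x)=\Big(x-\sum_{u\text{ child of }v}g_{T_u}(x)\Big)^{-1},\qquad \det(x-A_T)=\prod_v \frac1{g_{T_v}(x)} .\tag{1}$$

Fix $\lambda$. Call $v$ *resonant* if $g_{T_v}(\lambda)=\infty$, and let $N_v$ be its number of resonant children. Positive residues do not cancel, so $g_{T_v}$ has a zero at $\lambda$, necessarily simple, exactly when $N_v\ge1$. As in [Jacobs and Trevisan, 2011], the multiplicity of $\lambda$ is therefore
$$\#\{\text{resonant nodes}\}-\#\{v:N_v\ge1\}=\mathbf 1_{o\text{ resonant}}+\sum_v(N_v-1)_+ .\tag{2}$$

We use two elementary facts.

**(a)** *If a $\lambda$-eigenvector $\psi$ has $\psi(v)\ne0$, then $N_v=0$.* Indeed, for a child $u$ and a $\lambda$-eigenvector $\varphi$ of $T_u$, we have $0=\langle\psi,(A_T-\lambda)\varphi\rangle=\psi(v)\varphi(u)$.

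**(b)** *$T$ is $\lambda$-pure if and only if the root is its only resonant node.* One direction follows from (a). For the other, set $\psi(o)=1$ and $\psi(u)=g_{T_u}(\lambda)\psi(\text{parent of }u)$. By (2), a pure eigenvalue is simple.

**Random trees.** Give the weight $e^{-n}/n!$ to each labeled tree on $n$ nodes, with or without marks. Rooted trees then follow the law of the Galton–Watson tree $\mathbf G$ with Poisson(1) offspring. The numbers $q_n=\mathbb P(|\mathbf G|=n)$ decrease and are of order $n^{-3/2}$. Given $|\mathbf G|=n$, the tree $\mathbf G$ is $\mathbf T_n$ with a uniform root. Unrooted trees on $n$ nodes have total weight $q_n/n$.

Deleting the edges of a marked oriented path leaves a sequence of rooted *side trees*, and weights multiply. A weighted sum over trees with a marked path is thus an expectation over independent copies of $\mathbf G$. We call this the *product rule*. For example, if $|T|=k\le n/2$, then
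$$\mathbb E\,\#\{\text{edges of }\mathbf T_n\text{ cutting off a copy of }T\}\le \frac{n\,q_{n-k}}{q_n}\,\mathbb P(\mathbf G\cong T)\le Cn\,\mathbb P(\mathbf G\cong T).\tag{3}$$

The fringe theorem [Aldous, 1991] states that $\frac1n\sum_v\Phi((\mathbf T_n)_v)\to\mathbb E\,\Phi(\mathbf G)$ in probability, for every bounded function $\Phi$ of rooted trees. Put
$$f_m(\lambda)=\mathbb P(\mathbf G\text{ is $\lambda$-pure},\ |\mathbf G|\ge m),\qquad p_m(\lambda)=\mathbb P(\text{the root of }\mathbf G\text{ is resonant},\ |\mathbf G|\ge m),$$
and $f=f_1$, $p=p_1$. In $\mathbf G$ the variable $N_o$ is Poisson with mean $p$. Hence (2) gives
$$h=\mathbb E(N_o-1)_+=p-1+e^{-p},\qquad f^2/3\le p^2/3\le h\le p^2/2 .\tag{4}$$

Finally, let $Y_r$ be the number of nodes of $\mathbf G$ at depth less than $r$. Then
$$\mathbb P(Y_r\ge m)\le 2e^{-m/4r^2}.\tag{5}$$
To see this, set $s=1/4r^2$ and $W_k=\mathbb E\,e^{sY_k}$. We have $W_0=1$ and $W_{k+1}=\exp(s+W_k-1)$. The inequality $e^t\le1+t+t^2$ on $[0,1]$ gives $W_k\le1+2ks$ for $k\le r$, by induction.

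## 3 Rarity of large pure trees

For a rooted tree $S$, let $V(S)$ be the sum of the values $g_{S_u}(\lambda)$ over the children $u$ of the root if none is resonant, and $0$ otherwise. On square-summable functions on the countable set $\mathbb Q(\lambda)\cup\{\infty\}$, define
$$(M\phi)(X)=\mathbb E\,\phi\Big(\frac1{\lambda-V(\mathbf G)-X}\Big).$$
This operator is an average of permutation operators.

**Lemma 1.** *There is an absolute $\rho<1$ such that $\|M^\ell\|\le C\rho^\ell$ for every nonzero real algebraic integer $\lambda$.*

The proof is in Appendix A.

Consider a path $v_0,\dots,v_\ell=o$ going up to the root, with side trees $S_0,\dots,S_\ell$. Call it *open* if for each $i\ge1$, either $v_{i-1}$ is resonant or $N_{v_i}=0$. In both cases the values $X_i=g_{T_{v_i}}(\lambda)$ satisfy
$$X_i=\frac1{\lambda-V(S_i)-X_{i-1}} .$$
Consequently, if $v_0$ is resonant and $S_1,\dots,S_\ell$ are independent copies of $\mathbf G$,
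$$\mathbb P(\text{the path is open and }v_\ell\text{ is resonant})\le C\rho^\ell .\tag{6}$$
For $\lambda\neq0$ this probability is at most $\langle\delta_\infty,M^\ell\delta_\infty\rangle$. The bound also holds for $\lambda=0$, after increasing $\rho$. In that case the $X_i$ alternate between $\infty$ and $0$. So the root of every second side tree must have no resonant child, which has probability $e^{-p(0)}<1$.

**Lemma 2.** *For all $m\ge1$, all $\lambda$, and all finite sets $\Theta$ with at least two elements,*
$$f_m(\lambda)\le Ce^{-cm^{1/3}},\qquad \sum_\theta f_m(\theta)^2\le Ce^{-cm^{1/3}},\qquad\sum_{\theta\in\Theta}f(\theta)\le C\log^3|\Theta| .$$

*Proof.* The only $0$-pure tree is the single node, so assume $\lambda\ne0$ for the first bound. In a pure tree every path is open. By the product rule and Lemma 1, the probability that $\mathbf G$ is pure and has a node at depth $r$ is at most $\|M^r\|\le C\rho^r$. Combine this with (5), taking $r=\lceil m^{1/3}\rceil$.

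A tree on $k$ nodes has at most $k$ eigenvalues. Ordering two independent trees by size, we get
$$\sum_\theta f_m(\theta)^2\le2\sum_{k\ge m}k\,q_k\sup_\theta f_k(\theta),$$
which gives the second bound. For the same reason,
$$\sum_\theta\big(f(\theta)-f_m(\theta)\big)\le m .\tag{7}$$
The third bound follows from (7) and the first bound, with $m=C\log^3|\Theta|$. ∎

**Lemma 3.** *We have $p_m\le C(f_{m/2}+f\,m^{-1/2})$. In particular $p\le Cf$.*

*Proof.* For $\lambda=0$ this follows from $f(0)=1/e$ and $\mathbb P(|\mathbf G|\ge m)\le Cm^{-1/2}$. Let $\lambda\neq0$.

Descend from a resonant root as follows. Move to a resonant child if there is one. Otherwise move to a child whose subtree contains a resonant node. Stop when neither move is possible. By (b), this produces an open path whose bottom tree $S_0$ is pure.

If the whole tree has at least $m$ nodes, then either $|S_0|\ge m/2$, or $|S_i|\ge m/2\ell$ for some $i\geq1$. Imposing the latter condition replaces one factor $M$ by an operator of norm at most $\mathbb P(|\mathbf G|\ge m/2\ell)\le C\sqrt{\ell/m}$. Thus
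$$p_m\le\sum_{\ell\ge0}C\rho^\ell\big(f_{m/2}+f\,\ell^{3/2}m^{-1/2}\big).\qquad∎$$

Together with (4), this gives
$$f(\lambda)^2/3\le h(\lambda)\le Cf(\lambda)^2 .\tag{8}$$
If $d(\lambda)\ge D$ then $f(\lambda)=f_D(\lambda)$. Lemma 2 therefore proves the upper bound in terms of the order in Theorem 2.

For both lower bounds, take a prime $t\in[2D+1,4D+2]$. The path on $t-1$ nodes is pure for $2\cos(\pi/t)$, which has degree $(t-1)/2\ge D$. So $f\ge e^{-t}$ at this number, and (8) applies.

## 4 Peaks of large algebraic degree

### 4.1 Prescribing the spectrum

**Proposition 4.** *For large $n$ and every set $Z$ of at most $n$ real numbers, all poles of $g_{\mathbf T_n}$ lie in $Z$ with probability at most $e^{-n/(\log n)^\alpha}$.*

We will find many small subtrees, each creating a pole whose position is very unpredictable. It suffices to work with $\mathbf G$ on the event $|\mathbf G|=n$. We order the children of each node, so that a tree has probability $\prod_v e^{-1}/k_v!$, where $k_v$ is the number of children of $v$.

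Let $\ell=\lceil20\log n\rceil$, and let $\Delta$ be the least integer with $\Delta!\ge\ell^4$. Set
$$K=400\Delta,\qquad \delta=K^{-2\ell}/5 .$$
Then $K!\le400^K(\Delta!)^{400}\le\ell^C$.

Call a tree *thin* if its degrees are at most $3\Delta$. For a thin tree with any root, induction on (1) gives
$$1/E\le g(E)\le1.1/E\qquad\text{for }E\ge\sqrt K/2 .\tag{9}$$
So a thin tree has no eigenvalue in that range. An entry of its resolvent between nodes at distance $j$ is a product of $j+1$ such functions, and is thus at most $(1.1/E)^{j+1}$.

A *probe* is a rooted tree built on a path $u_0,\dots,u_{11\ell}$, with root $u_{11\ell}$, as follows.

- The node $u_0$ has exactly $K$ children, all leaves.
- For $j\ge1$, the root of the side tree at $u_j$ has $a_j\le\Delta$ leaf children. Without these leaves, the side tree has at most $\ell^2$ nodes, each with at most $\Delta$ children.

The *head* of the probe is the subtree rooted at $u_{6\ell}$. Its *label* is $(a_1,\dots,a_\ell)$. A probe has at most $\ell^4$ nodes. It has exactly one node with $K$ children, and that node is at depth $11\ell$. Hence the subtrees $T_v$ that are probes are disjoint, and changing labels neither creates nor destroys a probe.

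**Step 1: there are many probes.** A copy of $\mathbf G$ is an allowed side tree with probability at least $1-C/\ell-\ell^2/\Delta!$. So $\mathbf G$ is a probe with probability at least $\ell^{-C}$.

The numbers of children, listed in depth-first order, are the first terms of a sequence of independent Poisson variables. Each subtree $T_v$ is coded by consecutive terms. Cut the first $n$ terms into windows of length $\ell^4$. Independently, each window starts with the code of a probe with probability at least $\ell^{-C}$. By Chernoff's bound, the probability that $|\mathbf G|=n$ and there are fewer than $n\ell^{-C}$ probes is at most $\exp(-n\ell^{-C})$.

**Step 2: the labels are independent.** Let $F$ be the tree obtained by deleting the leaves counted in the labels, and condition on $F$. There are $\binom{j+a}{a}$ ways to insert $a$ leaves among $j$ other children. Each multiplies the probability by $e^{-a}j!/(j+a)!$. So the entries of the labels are independent, with law proportional to $e^{-a}/a!$ on $\{0,\dots,\Delta\}$. In particular each label has probability at most $(3/4)^\ell\le n^{-5}$.

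**Step 3: different labels give separated eigenvalues.** By interlacing, a head has at most one eigenvalue $\theta\ge\sqrt K/2$. Root the head at $u_0$ and let $X_j$ be the function $g$ of the subtree at $u_j$. Then $\theta$ is the zero of
$$\Phi(E)=E-K/E-X_1(E).$$
By (9) this zero exists and lies in $[\sqrt K,\sqrt K+1]$, where $1\le\Phi'\le3$.

Suppose two labels first differ at the index $j$, and mark the second with a tilde. By (1) and (9),
$$|1/X_j-1/\tilde X_j|\ge 1/E-0.1/E .$$
Hence $|X_j-\tilde X_j|\ge0.9E^{-3}$. Each further step towards $u_1$ multiplies the difference by at least $E^{-2}$. It follows that
$$|\theta-\tilde\theta|\ge0.3(\sqrt K+1)^{-2\ell-1}>4\delta .$$
Thus, given $F$, the eigenvalues $\theta_1,\dots,\theta_k$ of the heads are independent. Each lies within $2\delta$ of any given point with probability at most $n^{-5}$.

**Step 4: these eigenvalues are seen from the root.** Let $T$ be the tree, with $|T|=n$. For each node $u$ outside the heads, take the spectrum of $T_u$ with its heads removed. Let $Z_F$ be the union of these spectra. It depends only on $F$ and has at most $n^2$ elements.

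*Claim A. If the parent of $u$ lies in no probe, each eigenvalue $E\ge\sqrt K-1$ of $T_u$ is within $\delta$ of $Z_F$ or of $\theta_j$ for a probe $j$ inside $T_u$.*

Let $\psi$ be a unit eigenvector. In each probe, the part left after deleting the subtree at $u_\ell$ is thin. It is attached to the rest only at $u_{\ell+1}$ and $u_{11\ell}$. Solving the eigenvalue equation on this part with the resolvent bound gives
$$|\psi(u_{6\ell})|,\ |\psi(u_{6\ell+1})|\le2(2/\sqrt K)^{5\ell}.$$
Cutting off all the heads thus creates an error of norm at most $2\sqrt n\,(2/\sqrt K)^{5\ell}\le\delta$ in the eigenvalue equation. The resulting forest has an eigenvalue within $\delta$ of $E$, which proves the claim.

*Claim B. Each $\theta_i$ is within $2\delta$ of a pole of $g_T$, of $Z_F$, or of some $\theta_j$ with $j\ne i$.*

Let $\varphi$ be the unit eigenvector of the $i$th head, extended by zero. By (9),
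$$\|(A_T-\theta_i)\varphi\|=|\varphi(u_{6\ell})|\le(1.1/\sqrt K)^{6\ell}\le\delta .$$
So $T$ has an eigenvector $\psi$, not orthogonal to $\varphi$, whose eigenvalue $E$ satisfies $|E-\theta_i|\le\delta$. If $\psi(o)\ne0$, then $E$ is a pole of $g_T$.

Suppose $\psi(o)=0$. The vector $\psi$ cannot vanish on the whole path from $u_0$ to $o$. If it did, it would vanish on the thin trees hanging from this path, and hence on the head. Let $v$ be the parent of the highest node of the path where $\psi\neq0$. The eigenvalue equation at $v$ supplies another child $u$ with $\psi(u)\ne0$. Then $E$ is an eigenvalue of $T_u$, so $T_u$ is not thin. Therefore $v$ lies above the $i$th probe, and Claim A applies to $u$.

**Step 5: conclusion.** Call $i$ a *hit* if $\theta_i$ is within $2\delta$ of $Z\cup Z_F\cup\{\theta_1,\dots,\theta_{i-1}\}$. Given $F$ with $|F|\le n$ and the earlier labels, this has probability at most $3n^{-3}$.

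Suppose all poles of $g_T$ lie in $Z$. By Claim B, each non-hit is within $2\delta$ of a later $\theta_j$, and $j$ is then a hit. Non-hits are more than $2\delta$ apart, so each hit serves at most two of them. There are thus at least $k/3$ hits. This has conditional probability at most
$$2^k(3n^{-3})^{k/3}\le e^{-k}.$$
Combining with Step 1 and dividing by $q_n$ proves the proposition. ∎

### 4.2 End of the proof of Theorem 2

Let $\lambda$ have large degree $D$, and let $T$ be a $\lambda$-pure tree. Then $|T|\ge D$. Choose a lowest node $v$ with $|T_v|\ge D/4$. Starting from $v$, add the subtrees of its children one at a time, until the resulting tree $U$ has at least $D/4$ nodes. Then $|U|<D/2$.

Let $T'$ be the rest of the tree, including $v$, and root both trees at $v$. Purity gives
$$1/g_{T'}(\lambda)+1/g_U(\lambda)=\lambda ,$$
with all terms finite.

The function $x-1/g_U(x)$ has rational coefficients, vanishes at infinity, and has a denominator of degree less than $D/2$. Two such functions that agree at $\lambda$ are identical, because the numerator of their difference has degree less than $D$. So $T'$ determines the function $g_U$.

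The weight of the pair is $e$ times the product of the weights of $T'$ and $U$. A tree with fewer than $D^3$ nodes has fewer than $D^3$ possible roots. Proposition 4 and Lemma 2 now give, after increasing $\alpha$,
$$f(\lambda)\le eD^3\sup_\phi\mathbb P\big(g_{\mathbf G}=\phi,\ |\mathbf G|\ge D/4\big)+f_{D^3}(\lambda)\le e^{-D/(\log D)^\alpha}.$$
Finally, (7), (8) and Lemma 2 give
$$\sum_{\deg\lambda\ge D}h(\lambda)\le CD^3\sup_{\deg\lambda\ge D}f(\lambda)+C\sum_\lambda f_{D^3}(\lambda)^2 .$$
Increasing $\alpha$ once more completes the proof. ∎

## 5 The exponential law for typical trees

### 5.1 Reading a tree from its resolvent

By (1), $g_T$ determines the sum of the functions of the children of the root. Typically, little extra information is needed to split this sum.

**Lemma 5.** *To each rooted tree $T$ with ordered children one can attach a self-delimiting binary word with the following properties. Its length $L(T)$ does not depend on the ordering and is at least the number of children of the root. The word and $g_T$ determine the list of functions $g_{T_u}$ of these children. Moreover*
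$$\mathbb E\big[L(\mathbf G);\ |\mathbf G|\ge b\big]\le Cb^{-1/50}.$$

The proof is in Appendix B.

Let $b$ be a large constant, and call a node $v$ of a tree $U$ *big* if $|U_v|\ge b$. Say that $U$ is *good* if $n/10\le|U|\le n/2$ and

1. $\sum_{v\text{ big}}L(U_v)\le C_1nb^{-1/50}$;
2. at least $c_1n/b$ children $u$ of big nodes satisfy $b/2\le|U_u|<b$.

The constants $C_1$ and $c_1$, chosen in Sect. 5.2, do not depend on $b$.

**Lemma 6.** *If $b$ is large enough, there is $c_2>0$ such that $\mathbb P(\mathbf G\text{ is good},\ g_{\mathbf G}=\phi)\le e^{-c_2n}$ for all large $n$ and every rational function $\phi$.*

*Proof.* Concatenate the words of the big nodes in depth-first order, adding one bit per child to say whether it is big. By condition 1, at most $2^{2C_1nb^{-1/50}+1}$ strings occur. Starting from $\phi$ and descending from the root, the string determines the tree of big nodes and the functions $g$ of all their children.

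Fix the string. Condition on the tree of big nodes and on the sizes of the subtrees hanging from it. These subtrees are then independent uniform trees. By Proposition 4, each one of size in $[b/2,b)$ has its prescribed function with probability at most $\exp(-b/2(\log b)^\alpha)$. By condition 2, the probability in the lemma is at most
$$2^{2C_1nb^{-1/50}+1}\exp\Big(-\frac{c_1n}{2(\log b)^\alpha}\Big).$$
It remains to choose $b$ large. ∎

### 5.2 Proof of Theorem 1

Put $\ell=\lceil\log^2n\rceil$. We first show that w.h.p. $\mathbf T_n$ consists of two good trees $U_1,U_2$ whose roots are joined through a path of $\ell+1$ further nodes, with side trees attached to those nodes.

The sizes of the three largest branches at the centroid, divided by $n$, converge in law to three numbers that are almost surely below $1/2$ and sum to $1$ [Aldous, 1994]. So w.h.p. the centroid is unique and its two largest branches have at least $n/5$ nodes each. Given their sizes, the branches are uniform rooted trees. Let $U_2$ be the second largest.

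In a uniform rooted tree on $m\geq n/5$ nodes, at most one node at depth $\ell$ has a subtree of size above $m/2$. By the product rule and the monotonicity of $q_k$, such a node exists with probability
$$\sum_{j<m/2}\mathbb P(|S_1|+\dots+|S_\ell|=j)\,\frac{q_{m-j}}{q_m}\ \ge\ 1-C\ell^{3/2}m^{-1/2}.$$
Let $U_1$ be this subtree of the largest branch. It is uniform given its size.

Now we check that $U_1$ and $U_2$ are good w.h.p.

For condition 2, note that with probability at least $c/b$ the root of $\mathbf G$ has exactly two children, both with subtrees of size in $[b/2,b)$. The fringe theorem gives the condition with an absolute $c_1$.

For condition 1, fix $b'>b$. By the fringe theorem and Lemma 5, subtrees of size in $[b,b']$ contribute at most $Cnb^{-1/50}$ w.h.p. By (3), larger subtrees contribute at most $Cn\,b'^{-1/50}$ in expectation. Apply Markov's inequality and let $b'\to\infty$. This gives the condition w.h.p., with an absolute $C_1$.

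For $a\in\mathbb Q(\lambda)$, define
$$\omega_\lambda(a)=\mathbb P(\mathbf G\text{ is good},\ g_{\mathbf G}(\lambda)=a),\qquad\omega_\lambda(\infty)=0 .$$
Suppose $\mathbf T_n$ has the decomposition above and is $\lambda$-pure. Then $\lambda$ is a nonzero algebraic integer. The $\ell+1$ steps along the path carry the value $g_{U_1}(\lambda)$ to $1/g_{U_2}(\lambda)$. Write $(J\phi)(X)=\phi(1/X)$. By the product rule and Lemma 1, this event has probability at most
$$\frac n{q_n}\langle\omega_\lambda,M^{\ell+1}J\omega_\lambda\rangle\le Cn^{5/2}\rho^\ell\|\omega_\lambda\|^2 .\tag{10}$$

The quantity $\|\omega_\lambda\|^2$ is the probability that two independent trees are good and have the same finite value at $\lambda$. If their rational functions differ, they agree at no more than $n$ points. Lemma 6 bounds the probability that the functions coincide. Therefore
$$\sum_{\lambda\in\Lambda}\|\omega_\lambda\|^2\le n+|\Lambda|e^{-c_2n}.$$
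If $|\Lambda|\le e^{c_2n}$, the sum of (10) over $\Lambda$ is at most $Cn^{7/2}\rho^\ell$, which tends to zero. This proves the general statement.

Since $\sum h\le1$, at most $e^{cn}$ numbers have $h(\lambda)>e^{-cn}$. There are at most $4^m$ rooted shapes on at most $m$ nodes, so at most $m4^m$ numbers have order at most $m$. Applying the general statement to these two sets gives $h(\lambda)\le e^{-cn}$ and $d(\lambda)\ge cn$.

The same count shows that w.h.p. the rooted shape $T$ of $\mathbf T_n$ has $\mathbb P(\mathbf G\cong T)\ge5^{-n}$. Then (8) gives $h(\lambda)\ge25^{-n}/3$ for all its pure eigenvalues. ∎

## 6 Strict localization

We prove Theorem 3. Let $r=\lceil C\log n\rceil$ with $C$ large. The following two properties hold w.h.p.

- *For every $\lambda$ and every root, no open path of length at least $r$ leads from a $\lambda$-pure subtree up to a resonant root.* By (6) and (7), the probability of failure is at most $(n/q_n)\cdot(n+1)\cdot C\rho^r$.
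- *Every ball of radius $O(\log n)$ has $O(\log^3n)$ nodes.* This follows from (5), after multiplying by $n/q_n$.

Let $\lambda$ be a non-pure eigenvalue. Its eigenspace is spanned by eigenvectors with minimal support. Let $\psi$ be one of them, and let $H$ be the graph formed by the edges that meet its support. The restriction of $\psi$ to a component of $H$ is an eigenvector, so $H$ is connected.

The vector $\psi$ has a zero. By the eigenvalue equation, every zero in $H$ has at least two neighbors in the support. Contracting the components of the support therefore turns $H$ into a tree with at least two leaves, all of which are components. So there are two disjoint $\lambda$-pure subtrees $U$ and $U'$, each attached to the rest of $\mathbf T_n$ by one edge.

Take a node $v\notin U$ of the support as the root. It is resonant, and the path from $U$ to $v$ lies in $H$. This path is open:

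- At a node where $\psi\ne0$, there is no resonant child, by (a).
- At a node where $\psi=0$, the preceding node $u$ has $\psi(u)\ne0$. The restriction of $\psi$ to $T_u$ is an eigenvector, so $u$ is resonant.

Hence $v$ is within distance $r$ of the root of $U$. The same holds with $U'$ in place of $U$. So the support lies in a ball of radius $2r$ and has $O(\log^3n)$ nodes. Also $d(\lambda)\le|U|\le C\log^3n$.

For the degree, mark the path between the roots of $U$ and $U'$. By the product rule, a given $\lambda$ admits such a pair with probability at most
$$(n/q_n)\,n\,f(\lambda)^2\le Cn^{7/2}h(\lambda).$$
By Theorem 2, the sum over $\deg\lambda\ge(\log n)(\log\log n)^{\alpha+1}$ tends to zero.

It remains to count. Root the tree at a centroid $o$ and apply (2) to the non-pure eigenvalues of order at least $D$. By (3) and (4), the terms with $v\ne o$ have total expectation at most $Cn\sum_{d(\lambda)\ge D}h(\lambda)$.

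If $o$ is resonant or $N_o\ge2$, some eigenvector is nonzero at $o$ or at a neighbor of $o$. Then one of the localized eigenvectors above is also nonzero there. For distinct $\lambda$ these vectors are orthogonal, and they all lie in one ball of radius $O(\log n)$. So only $O(\log^3n)$ values of $\lambda$ occur, each contributing $O(\log^3n)$.

The finitely many eigenvalues of order less than $D$ have total multiplicity $n\sum_{d(\lambda)<D}h(\lambda)+o(n)$. Letting $D\to\infty$ completes the proof. ∎

## 7 Conclusion

- For almost every tree, each pure eigenvalue has order proportional to the size of the tree, and its peak is exponentially small in that size.
- For all peaks, the exponential law holds in terms of the algebraic degree, up to a power of a logarithm in the exponent.
- W.h.p. a large random tree has only two kinds of eigenspaces: lines spanned by a vector with no zero, and spaces spanned by vectors of polylogarithmic support.

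We have not proved $h(\lambda)\le e^{-c\,d(\lambda)}$ for every $\lambda$. Theorem 1 allows exceptional trees, and for their eigenvalues we have only Theorem 2. The case left open is that of numbers whose degree is much smaller than their order.

## Appendix A. Contraction of the transfer operator

We prove Lemma 1. We first find an absolute value on $\mathbb Q(\lambda)$, with closed unit ball $B$, and three values $v_1=0,v_2,v_3$ of $V(\mathbf G)$ such that the sets $B-v_i$ are disjoint. Each value will have probability at least $a=e^{-11}/10!$.

Suppose some conjugate of $\lambda$ has modulus at most $2$. Use the corresponding complex absolute value and the values $0$, $5/\lambda$, $10/\lambda$. They come from stars with $0$, $5$ and $10$ leaves.

Otherwise $\lambda$ is not a unit, so $|\lambda|<1$ for some non-archimedean absolute value. Use the paths on $1$, $2$ and $4$ nodes, rooted at an end. They give the values
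$$0,\qquad\frac1\lambda,\qquad\frac{\lambda^2-1}{\lambda(\lambda^2-2)} .$$
The last two differ by $1/(\lambda(\lambda^2-2))$. Since $|\lambda^2-1|=1$ and $0<|\lambda^2-2|\le1$, all three differences have absolute value greater than $1$.

Let $(U_v\xi)(X)=\xi(\lambda-v-X)$ and $Q=\mathbb E\,U_{V(\mathbf G)}$. Each $U_v$ is a unitary involution, so $Q$ is a self-adjoint contraction. We have $M=QJ$ and $\|M^2\|=\|QJQ\|$. For independent copies $V,V'$ of $V(\mathbf G)$,
$$\|\xi\|^2-\|Q\xi\|^2=\tfrac12\,\mathbb E\|U_V\xi-U_{V'}\xi\|^2 .$$
If $\|\xi\|\le1$ and $\|Q\xi\|>1-2\varepsilon$, it follows that $\|U_{v_i}\xi-U_0\xi\|\le2\sqrt\varepsilon/a$. So $\xi$ has nearly the same norm on the three disjoint sets $B-v_i$, and
$$\|\xi\mathbf 1_B\|\le1/\sqrt3+2\sqrt\varepsilon/a .\tag{11}$$

Suppose that $\|QJQ\phi_0\|>1-\varepsilon$ for a unit vector $\phi_0$, and put $\phi=Q\phi_0$. Then $\|\phi\|>1-\varepsilon$ and
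$$\|Q\phi\|\ge\langle Q\phi,\phi_0\rangle=\|\phi\|^2>1-2\varepsilon .$$
Thus (11) applies to both $\phi$ and $J\phi$. Inversion maps the complement of $B$, including $\infty$, into $B$. Therefore
$$(1-\varepsilon)^2<\|\phi\mathbf 1_B\|^2+\|(J\phi)\mathbf 1_B\|^2\le2\big(1/\sqrt3+2\sqrt\varepsilon/a\big)^2 .$$
This is false for a small absolute $\varepsilon$. Hence $\|M^2\|\le1-\varepsilon$. ∎

## Appendix B. Splitting a sum of resolvents

We prove Lemma 5. The function $g_T$ gives $\Sigma=\sum_ug_{T_u}$, where $u$ runs over the children of the root. Call $u$ *light* if $|T_u|\le|T|/2$. At most one child is not light, and its function is recovered by subtraction. So we only need to describe the light children, using $O(1)$ extra bits per child.

**Two descriptions.** For a light child $u$, put $m=|T_u|$ and define:

- $k$, the number of Galois orbits of poles of $g_{T_u}$;
- $r$, the number of poles of $g_{T_u}$ shared with a sibling;
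- $N$, the number of poles of $\Sigma$ of order at most $m$.

The first description gives the whole tree $T_u$, in $O(m)$ bits.

The second gives $m$ and $k$, and names one pole in each orbit by its rank among the $N$ candidates. It marks the orbits that are shared. It then lists the integers $(A_{T_u}^j)_{uu}\le m^j$ for $0\le j<r$. At an unshared pole, the residue of $g_{T_u}$ is that of $\Sigma$. The other $r$ residues are determined by the listed moments, through a Vandermonde system.

The shorter description has length
$$\kappa\le C\min\big(m,\ k\log 2N+(r+1)^2\log 2m\big).$$

**Expected length.** By the product rule, we may take $T_u$ and the rest of $T$ to be independent copies $\mathbf G_1,\mathbf G_2$ of $\mathbf G$, with $|\mathbf G_2|\ge|\mathbf G_1|$. For $s$ a power of two, consider the event
$$\mathcal E_s=\{s\le|\mathbf G_1|<2s,\ |\mathbf G_2|\ge s\},\qquad\mathbb P(\mathcal E_s)\le C/s .$$
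We bound $r$, $N$ and $k$ on this event, for $s\geq2$.

*Shared poles.* Fix $\theta$. By the product rule, the probability that $|\mathbf G_2|\ge s$ and its root has a child resonant at $\theta$ is at most $p_{s/2}(\theta)+Cp(\theta)s^{-1/2}$. Lemmas 2 and 3 give
$$\mathbb E[r;\mathcal E_s]\le C\sum_\theta\big(f_{s/4}(\theta)^2+f(\theta)^2/s\big)\le C/s .$$
So $r\le s^{1/4}$ outside a part of $\mathcal E_s$ of probability $Cs^{-5/4}$.

*Candidates.* There are at most $e^{Cs}$ numbers of order at most $2s$. By Lemmas 2 and 3, the sum of $p$ over them is at most $Cs^3$. This sum bounds the expected number of candidates coming from the siblings. So $N\le2s+s^5$ outside an event of probability $Cs^{-2}$.

*Orbits.* Let $\Theta$ be the set of real algebraic integers of degree at most $s^{1/20}$ whose conjugates have modulus at most $2s$. Counting minimal polynomials gives $\log|\Theta|\le Cs^{1/10}\log s$. Lemmas 2 and 3 then give
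$$\sum_{\theta\in\Theta}p_s(\theta)\le C|\Theta|e^{-cs^{1/3}}+Cs^{-1/2}\log^3|\Theta|\le Cs^{-1/6}.$$
Use Markov's inequality and $\mathbb P(|\mathbf G_2|\ge s)\le Cs^{-1/2}$. Outside a part of $\mathcal E_s$ of probability $Cs^{-7/6}$, the function $g_{\mathbf G_1}$ has at most $s^{1/2}$ poles in $\Theta$. Each other orbit has more than $s^{1/20}$ elements. So $k\le s^{1/2}+2s^{19/20}$.

Outside these exceptional events, $\kappa\le Cs^{19/20}\log s$. On them, $\kappa\le Cs$. Consequently
$$\mathbb E[\kappa;\mathcal E_s]\le Cs^{-1/20}\log s+Cs^{-1/6}\le Cs^{-1/25}.$$

Now restrict to $|T|\ge b$. The terms with $s\ge\sqrt b$ sum to at most $Cb^{-1/50}$. For $s<\sqrt b$, use $\kappa\le Cs$ and $|\mathbf G_2|\ge b/2$. These terms sum to at most
$$\sum_{s<\sqrt b}Cs\cdot s^{-1/2}b^{-1/2}\le Cb^{-1/4}.$$
The bounded number of remaining bits contributes $C\,\mathbb P(|\mathbf G|\ge b)\le Cb^{-1/2}$. ∎
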